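\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\centerline{\large\bf Limits of partial correlation screening with multiple studies}
\vspace{.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Multi-PC algorithm of Ma, Ren and Tseng selects variables from several related studies by testing partial correlations of increasing order. It is justified by partial faithfulness, which holds almost surely when the $s$ non-zero coefficients are Gaussian random effects. In this paper, we determine how far this justification reaches, for a fixed number $K$ of studies and in the worst case over well-conditioned designs and bounded mean effects. For each fixed $m$, the weakest partial correlation signal of an active variable, given at most $m$ covariates, has exact order $s^{-\Gamma_{K,m}/2}$. The exponent $\Gamma_{K,m}$ is explicit and lies between $(1+1/K)^{m+1}$ and $(1+1/K)^{m+2}$. The guarantee holds in every dimension $p$, and it is attained by covariance matrices that converge to the identity. We derive two consequences for $n$ Gaussian observations per study and $\max(n,2s)\le p\le\exp(n^{1/4})$. First, with the levels prescribed by the existing theory, the critical sample size for sure screening through order $m$ is $s^{3\cdot2^m}\log p$. Pooling all studies in every test lowers the exponent to $\Gamma_{K,m}$, and no choice of vanishing significance levels lowers it further. Second, the largest model that the complete algorithm can always select has $(1+o(1))\log\log n/\log(1+1/K)$ variables under the best choice of vanishing levels.
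\end{abstract}

\section{Introduction}

Biomedical questions are often examined in a handful of related studies, each of which measures many more features than subjects. A feature that looks irrelevant in one study because of an accidental cancellation is unlikely to suffer the same accident in all of them. This is a main reason to screen variables in several studies jointly, and it is natural to ask how much protection the additional studies provide.

Screening by marginal correlations was introduced by \citet{fan2008}. \citet{buhlmann2010} extended it to the PC-simple algorithm, which discards a variable as soon as one of its partial correlations with the response is insignificant; see also \citet{li2017}. The approach rests on partial faithfulness, the property that no partial correlation of an active variable is zero. \citet{ma2020} brought these ideas to multiple studies. They observed that partial faithfulness holds almost surely in a random effect model, proved sure screening for a two-step marginal procedure under signal conditions, and proposed the Multi-PC algorithm, which applies the same two steps to partial correlations of all orders. They did not analyze the higher orders.

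With finite samples, the relevant partial correlations must also be bounded away from zero. Such a bound, called strong faithfulness \citep{zhang2003}, is usually assumed. For example, \citet{buhlmann2010} assume a polynomial lower bound and can then allow polynomially many active variables. The closest work to ours is that of \citet{uhler2013}, who showed that strong faithfulness often fails in directed acyclic graphs with random edge weights. Their lower bounds on the failure probability concern trees, cycles and bipartite graphs. Their general upper bound is a sum over all conditioning sets and involves non-explicit constants. \citet{lin2014} studied this probability for a fixed graph as the tolerance tends to zero. These results do not give matching bounds for high-dimensional regression, even with one study.

In this paper, we obtain such bounds in the random effect model of \citet{ma2020}, with a fixed number $K$ of studies and well-conditioned designs. We first prove a quantitative form of partial faithfulness that does not involve the dimension. It deteriorates doubly exponentially with the order of the partial correlations. We then construct nearly orthogonal designs on which this deterioration takes place. For high-dimensional Gaussian data, the two results identify the worst-case sample size for sure screening at each fixed order. They also show that the complete algorithm has a sharp worst-case limit of $\log\log n/\log(1+1/K)$ active variables. The limit is reached by pooling all studies in every test. A rule that discards a variable when a single study is insignificant has the limit $\log_2\log n$, as if there were only one study.

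The mechanism resembles the greedy expansion of a number into unit fractions, in which each term roughly squares the error \citep{sylvester1880}; \citet{kovac2024} use related multiscale approximations in several dimensions. Our construction also borrows from lossy compression the device of choosing one vector from each of several random blocks \citep{venkat2014}.

Section 2 introduces the model and Section 3 the procedures. Section 4 states the main results, and Section 5 describes the least favorable designs. We discuss the scope of the results in Section 6 and prove them in Section 7.

\section{Model and Notation}

For each study $k\in[K]=\{1,\ldots,K\}$, let
\begin{equation}\label{model}
Y^{(k)}=\sum_{j=1}^p\beta_j^{(k)}X_j^{(k)}+\epsilon^{(k)},\qquad \cov(X^{(k)})=\Sigma^{(k)},
\end{equation}
where $\epsilon^{(k)}$ has mean zero and variance $\sigma^2>0$ and is uncorrelated with $X^{(k)}$. We call $(\Sigma^{(1)},\ldots,\Sigma^{(K)})$ the design. The coefficients vanish outside a common active set $\A$ of size $s\ge2$ and are random on $\A$. The design is non-random, so it cannot be adapted to the realized coefficients. Probabilities refer to both the coefficients and the samples.

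Let $\rho^{(k)}_{j|S}$ be the partial correlation of $X_j^{(k)}$ and $Y^{(k)}$ given $X_S^{(k)}$, computed with the coefficients held fixed. The \emph{faithfulness margin} of order $m$ is
\begin{equation}
\mu_m=\min_{j\in\A}\ \min_{S\subseteq[p]\setminus\{j\},\,|S|\le m}\ \max_{k\in[K]}|\rho^{(k)}_{j|S}|.
\end{equation}
It is small when one conditioning set hides an active variable in all studies at once.

We write $\beta_j=(\beta_j^{(1)},\ldots,\beta_j^{(K)})^T$ and $\|\beta\|^2=\sum_k\|\beta^{(k)}\|^2$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\infty$ is the maximum norm. Positive constants $c$ and $C$ may change from line to line.

\section{Screening procedures with multiple studies}

\subsection{Multi-PC algorithm}

Each study provides $n$ observations. Regress $X_j^{(k)}$ and $Y^{(k)}$ on $X_S^{(k)}$ and an intercept, and form the $n$ products of the two residuals. The self-normalized statistic $\hat T^{(k)}_{j|S}$ is $\sqrt n$ times the mean of these products divided by their standard deviation. Put $\hat T_{j|S}=(\hat T^{(k)}_{j|S})_{k\in[K]}$.

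A \emph{rule} is a Borel set $\mathcal R\subseteq\R^K$, consisting of the outcomes that lead to removal. Starting from $\Ah_{-1}=[p]$, the algorithm computes
\begin{equation}
\Ah_m=\{j\in\Ah_{m-1};\ \hat T_{j|S}\notin\mathcal R\text{ for all }S\subseteq\Ah_{m-1}\setminus\{j\}\text{ with }|S|=m\}
\end{equation}
for $m=0,1,\ldots$. It stops at the first $m$ with $|\Ah_m|\le m+1$ and returns $\Ah=\Ah_m$. We set all later sets equal to $\Ah$. Order $m$ is stage $m+1$ in \citet{ma2020}. For $K=1$, this is PC-simple with the self-normalized statistic.

\subsection{Rules for combining the studies}

We say that a rule has \emph{threshold} $t$ if
\begin{equation}\label{rule}
\{x;\ \max_k|x_k|\le t\}\ \subseteq\ \mathcal R\ \subseteq\ \{x;\ \min_k|x_k|\le\sqrt K\,t\}.
\end{equation}
Such a rule removes a variable when every study is insignificant and keeps it when every study is clearly significant. Two examples are the \emph{one-step rule} $\{\min_k|x_k|\le t\}$ and the \emph{pooled rule} $\{\sum_kx_k^2\le Kt^2\}$.

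The two-step rule of \citet{ma2020} collects the studies with $|x_k|\le t_1=\Phi^{-1}(1-\alpha_1/2)$. If there are $\kappa\ge1$ of them, it removes the variable when their sum of squares is at most $\chi_\kappa$, the upper $\alpha_2$-quantile of the chi-square distribution with $\kappa$ degrees of freedom. Since $\chi_\kappa\le\chi_K$, it satisfies (\ref{rule}) with $t=\min\{t_1,(\chi_K/K)^{1/2}\}$, and $t\to\infty$ when $\alpha_1,\alpha_2\to0$. The pooled rule is the case $\alpha_1=0$.

\begin{remark}\label{rem:tuning}
Theorem 2 of \citet{ma2020} takes $t_1=\gamma\sqrt{\log p}$ and second-step cutoffs larger than $C_4\log^2p$, for constants $\gamma$ and $C_4$. If $K$ is fixed and $p$ is large, these cutoffs exceed $Kt_1^2$. With this tuning, the two-step rule is therefore the one-step rule with $t=\gamma\sqrt{\log p}$.
\end{remark}

\section{Theoretical properties}

\subsection{Assumptions and conditions}

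The numbers $K$, $\sigma$, $\Lambda>1$, $B$ and $\tau>0$ are fixed, and we refer to them as the model constants.
\begin{itemize}
\item[(A1)] The eigenvalues of every $\Sigma^{(k)}$ lie in $[\Lambda^{-1},\Lambda]$.
\item[(A2)] The coefficients $\beta_j^{(k)}\sim N(b_j,\tau^2)$, $j\in\A$, $k\in[K]$, are independent, and $|b_j|\le B$.
\item[(A3)] Given the coefficients, the $n$ observations of each study are i.i.d.\ Gaussian. Moreover, $n\to\infty$ and $\max(n,2s)\le p\le\exp(n^{1/4})$.
\end{itemize}
Condition (A1) rules out collinearity, and (A2) is the random effect model of \citet{ma2020}. Condition (A3) is used only for the results on the algorithm. We call a sequence of designs \emph{nearly orthogonal} if all variances equal one and $\max_k\|\Sigma^{(k)}-I\|\to0$. Such designs eventually satisfy (A1), whatever the value of $\Lambda$.

\subsection{The margin of partial faithfulness}

For $\theta\in[0,1]$, define
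\begin{equation}\label{gamma}
\begin{gathered}
g_0(\theta)=1+\frac{2\theta}K,\qquad g_{i+1}(\theta)=g_i(\theta)+\frac1K\min\{g_i(\theta),\,2g_i(\theta)-2\theta\},\\
\Gamma_{K,m}=\max_{0\le\theta\le1}g_m(\theta).
\end{gathered}
\end{equation}
Each step multiplies $g_i$ by at most $1+1/K$, with equality once $g_i\ge2\theta$. Taking $\theta=1/2$ for the lower bound gives
\[
(1+1/K)^{m+1}\le\Gamma_{K,m}\le(1+2/K)(1+1/K)^m .
\]
For $K\le2$ the upper bound is attained at $\theta=1$, so $\Gamma_{1,m}=3\cdot2^m$ and $\Gamma_{2,m}=2(3/2)^m$. For $K=3$ we have $g_1(\theta)\le5/3+4\theta/9$, with equality at $\theta=1$, and hence $\Gamma_{3,m}=(19/9)(4/3)^{m-1}$ for $m\ge1$. Table \ref{tab} lists some values.

\begin{table}[t]
\caption{The exponent $\Gamma_{K,m}$, rounded to two decimals.}\label{tab}
\begin{center}
\begin{tabular}{cccccc}
\hline
 & $m=0$ & $m=1$ & $m=2$ & $m=3$ & $m=4$\\
\hline
$K=1$ & 3 & 6 & 12 & 24 & 48\\
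$K=2$ & 2 & 3 & 4.5 & 6.75 & 10.13\\
$K=3$ & 1.67 & 2.11 & 2.81 & 3.75 & 5.00\\
\hline
\end{tabular}
\end{center}
\end{table}

Our first theorem is a quantitative version of Corollary 1 of \citet{ma2020}.

\begin{theorem}\label{th1}
Assume (A1) and (A2). For every $p\ge s$, $m\ge0$ and $\varepsilon\in(0,1/2)$, with probability at least $1-\varepsilon$,
\begin{equation}\label{margin}
\mu_m\ge c\,s^{-\Gamma_{K,m}/2}\qquad\text{and}\qquad
\mu_m\ge\Big\{\frac{\varepsilon}{s(m+2)^{m+2}}\Big\}^{C(1+1/K)^m}.
\end{equation}
Here $C$ depends only on the model constants, and $c$ depends only on these, $m$ and $\varepsilon$.
\end{theorem}

A union bound over conditioning sets would lose a factor of order $p^{m/K}$, whereas (\ref{margin}) is free of $p$. The next theorem shows that the exponent in the first bound and the growth rate $(1+1/K)^m$ in the second cannot be improved.

\begin{theorem}\label{th2}
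Assume (A2) with $b_j=b$ for a constant $b>0$, and let $s\to\infty$.
\begin{itemize}
\item[(i)] For every fixed $m$ and every sequence $L_s\to\infty$, there are nearly orthogonal designs, of sufficiently large dimension, such that $P(\mu_m\le L_s\,s^{-\Gamma_{K,m}/2})\to1$.
\item[(ii)] Fix $\eta\in(0,1)$ and suppose that $b\ge2\tau/\eta$. For every sequence $m\le(1-\eta)s$, there are nearly orthogonal designs, of sufficiently large dimension, such that $P(\mu_m\le s^{-(1+1/K)^m/4})\to1$.
\end{itemize}
\end{theorem}

\subsection{Sure screening and consistency of Multi-PC}

A small margin alone does not defeat the algorithm, since the harmful conditioning variables might be discarded before they are used. In our designs they survive. This yields the exact range in which sure screening extends to order $m$.

\begin{theorem}\label{th3}
Assume (A2) and (A3), and fix $m\ge0$.
\begin{itemize}
\item[(i)] Suppose that (A1) holds, $t^2/\log p$ is bounded away from zero, and $n/(t^2s^{\Gamma_{K,m}})\to\infty$. Then the pooled rule satisfies $P(\A\subseteq\Ah_m)\to1$.
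\item[(ii)] Suppose that $b_j=b$ for a constant $b>0$, that $s,t\to\infty$, and that $n/(t^2s^{\Gamma_{K,m}})\to0$. Then there are nearly orthogonal designs on which every rule with threshold $t$ satisfies $P(\A\subseteq\Ah_m)\to0$.
\item[(iii)] For the one-step rule, both (i) and (ii) hold with $3\cdot2^m$ in place of $\Gamma_{K,m}$.
\end{itemize}
\end{theorem}

For example, take $K=3$ and $m=1$, the values in the data analysis of \citet{ma2020}. The critical sample size is $s^6\log p$ under the tuning in Remark \ref{rem:tuning}. It is $s^{19/9}\log p$ for the pooled rule with the same threshold.

We now run the algorithm until it stops. Define
\begin{equation}
s^*_K=\frac{\log\log n}{\log(1+1/K)}.
\end{equation}

\begin{theorem}\label{th4}
Assume (A2) and (A3), and fix $\eta\in(0,1)$. Let $C_0$ be a sufficiently large universal constant.
\begin{itemize}
\item[(i)] Suppose that (A1) holds, $C_0\sqrt{\log p}\le t\le n^{1/4}$ and $s\le(1-\eta)s_K^*$. Then the pooled rule satisfies $P(\Ah=\A)\to1$.
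\item[(ii)] Suppose that $b_j=b$ for a constant $b\ge8\tau/\eta$, that $t\to\infty$, and that $s\ge(1+\eta)s_K^*$. Then there are nearly orthogonal designs on which every rule with threshold $t$ satisfies $P(\A\subseteq\Ah)\to0$.
\item[(iii)] For the one-step rule, both (i) and (ii) hold with $s_1^*=\log_2\log n$ in place of $s_K^*$.
\end{itemize}
\end{theorem}

\begin{remark}
These failures are not caused by weak coefficients. Under (A2), $\min_{j\in\A}\|\beta_j\|_\infty$ is of order $s^{-1/K}$ in probability. The Lasso estimates each $\beta^{(k)}$ with Euclidean error $O_P\{(s\log p/n)^{1/2}\}$ when $s\log p=o(n)$ \citep{bickel2009,raskutti2010}. Thresholding it therefore recovers $\A$ on the same designs once $n\gg s^{1+2/K}\log p$.
\end{remark}

\section{Least favorable designs}\label{sec:design}

We first explain the idea. A well-conditioned design has room for about $1/\delta$ inactive variables whose correlations with the response and with a given active variable are both of order $\sqrt\delta$. Conditioning on one of them shifts the $K$ partial correlations of the active variable by a vector of size $\delta$. Among $1/\delta$ such vectors in $\R^K$, one cancels any given vector of size $\delta$ up to an error of about $\delta^{1+1/K}$. The next conditioning variable repeats this at the smaller scale.

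It also pays to serve about $s^\theta$ active variables with the same inactive variables, because one of them will have unusually small coefficients. The price is that at most about $s^{-\theta}\delta^{-2}$ variables fit at scale $\delta$. This trade-off is the maximization in (\ref{gamma}).

For the formal construction, let $\nu\in\{1,K\}$ be the number of studies in which we want cancellation. Fix $\theta\in[0,1]$, let $s\to\infty$, and let $\omega\to\infty$ with $\omega\le\log s$. Put
\[
\omega_i=2^i\omega,\qquad h=\lceil s^\theta/\omega\rceil,\qquad \delta_0=\omega h^{-1/\nu}s^{-1/2},
\]
and define, for $i\ge0$,
\begin{equation}\label{param}
\begin{aligned}
N_i&=\big\lfloor\omega_i^{-6}\min(\delta_i^{-1},h^{-1}\delta_i^{-2})\big\rfloor, &\qquad \delta_{i+1}&=\omega_i^2\delta_iN_i^{-1/\nu},\\
v_i&=\omega_i^{-1}N_i^{-1/2}, & u_i&=\omega_i^2\delta_iN_i^{1/2}.
\end{aligned}
\end{equation}
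Choose $J\subseteq\A$ with $|J|=h$. Given a depth $d\ge0$, choose disjoint blocks of inactive variables of sizes $N_0,\ldots,N_{d-1}$. With the active variables listed first, let
\begin{equation}\label{design}
\Sigma^{(k)}=\begin{pmatrix}I_s&G^{(k)T}\\ G^{(k)}&I_{p-s}\end{pmatrix},\qquad
G^{(k)}_{qj}=\begin{cases}u_iU^{(k)}_{qj},&j\in J,\\ v_i/\sqrt s,&j\in\A\setminus J,\end{cases}
\end{equation}
for $q$ in block $i$, where $U^{(k)}_{qj}\in[-1,1]$. All other rows of $G^{(k)}$ are zero.

\begin{proposition}\label{prop}
Assume (A2) with $b_j=b>0$ fixed. Suppose that either
\begin{itemize}
\item[(I)] $m$ is fixed, or
\item[(II)] $\theta=0$, $m\le(1-\eta)s$ and $b\ge2\tau/\eta$ for a fixed $\eta\in(0,1)$.
\end{itemize}
Let $d\le m$ and $p\ge s+\sum_{i<d}N_i$. There are non-random $U^{(k)}_{qj}$ for which (\ref{design}) is nearly orthogonal and the following holds with probability tending to one. There exist $j^*\in\A$ and a set $S^*=\{q_0,\ldots,q_{d-1}\}$ of $d$ inactive variables, depending only on $\beta$, such that
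\begin{align}
\max_{k\le\nu}|\rho^{(k)}_{j^*|S^*}|&\le2\delta_d/\tau,\label{hide}\\
\min_{k\le K}|\rho^{(k)}_{q_i|S}|&\ge\sqrt{\delta_i}\quad\text{for all }i<d\text{ and }S\subseteq[p]\setminus\{q_i\}\text{ with }|S|\le m.\label{survive}
\end{align}
\end{proposition}

Inequality (\ref{hide}) hides the active variable $j^*$, and (\ref{survive}) keeps the members of $S^*$ in the candidate set until they are needed.

\section{Discussion}

We have determined how much partial faithfulness the random effect model provides. For large fixed $K$, pooling raises the worst-case limit on the model size by a factor of about $K\log2$, but the limit remains of order $\log\log n$. The gain is lost if one insignificant study suffices for removal. These findings favor pooled tests, and they support the option, mentioned by \citet{ma2020}, of stopping at a low order and continuing with a penalized method. Pooling has a cost of its own, since a variable that is uncorrelated with the response in only some studies may stay in the candidate set longer.

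The results are worst-case statements. Our least favorable designs differ between studies and may depend on $n$ and $t$, though not on the realized coefficients. Particular designs, such as autoregressive ones, may behave much better. Theorem \ref{th4}(ii) uses a mean effect that increases as $\eta$ decreases. We have not determined the sharp constant for a fixed ratio $b/\tau$, for a design common to all studies, or for a growing number of studies.

\section{Proofs}

We use the increasing function
\[
\psi_{\nu,\theta}(x)=x\max(x,s^\theta x^2)^{1/\nu},\qquad x>0 .
\]
If $g_i=g_i(\theta)$ is defined by (\ref{gamma}) with $\nu$ in place of $K$, then
\begin{equation}\label{psi}
\psi_{\nu,\theta}(s^{-g_i/2})=s^{-g_{i+1}/2},\qquad \psi_{\nu,\theta}(ax)\le a^3\psi_{\nu,\theta}(x)\quad(a\ge1).
\end{equation}

Four lemmas are needed, and their proofs are in the Appendix. The first bounds the inverses of all small principal submatrices by one matrix.

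\begin{lemma}\label{lem:env}
Under (A1), there is a non-random symmetric $p\times p$ matrix $H$ with non-negative entries and row sums at most $D=K(m+2)!\,\Lambda^{4m+2}$ such that
\[
\{(\Sigma^{(k)}_{VV})^{-1}\}_{il}^2\le H_{il}\quad\text{for all }k\in[K],\ |V|\le m+1\text{ and }i,l\in V.
\]
\end{lemma}

The second replaces the union bound over conditioning sets.

\begin{lemma}\label{lem:cover}
Let $f$ map the subsets of size at most $m$ of a finite set into $\R^K$. Suppose that $\|f(S\cup\{q\})-f(S)\|_\infty\le a_q/(m+1)$ whenever $|S|<m$, and put $N(r)=|\{q;\ a_q>r\}|$. If $r_0\ge\cdots\ge r_m>0$, then the set $\{x;\ \min_S\|x-f(S)\|_\infty\le r_m\}$ has volume at most
\[
\sum_{i=0}^m(4r_i)^K\prod_{l=0}^{i-1}N(r_l).
\]
\end{lemma}

The last two concern the test statistics and the parameters of the construction.

\begin{lemma}\label{lem:stat}
Assume (A3), let $m=O(\log\log n)$, and put $\ell=(m+1)\log p$. There are random variables $\xi^{(k)}_{j|S}$ and a universal constant $c>0$ with
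\begin{equation}\label{tail}
P(|\xi^{(k)}_{j|S}|>x\mid\beta)\le2\exp\{-c\min(x^2,x\sqrt n)\},\qquad x>0,
\end{equation}
such that, with probability tending to one, for all $k$, $j$ and $S\not\ni j$ with $|S|\le m$, we have $|\xi^{(k)}_{j|S}|\le C\sqrt\ell$ and
\[
\tfrac12\sqrt n\,|\rho^{(k)}_{j|S}|-|\xi^{(k)}_{j|S}|-1\ \le\ |\hat T^{(k)}_{j|S}|\ \le\ 2\big(\sqrt n\,|\rho^{(k)}_{j|S}|+|\xi^{(k)}_{j|S}|+1\big).
\]
\end{lemma}

\begin{lemma}\label{lem:param}
For all large $s$, the sequences (\ref{param}) have the following properties.
\begin{itemize}
\item[(i)] For all $i$: $N_i\ge1$, $\delta_{i+1}\le\delta_i$, $u_i^2\max(N_i,h)\le\omega_i^{-2}$, $u_i\le v_i$ and $v_i\ge\omega_i^2\sqrt{\delta_i}$.
\item[(ii)] For fixed $m$ and a suitable $\theta$, we have $\delta_m\le\omega^Cs^{-\Gamma_{\nu,m}/2}$, where $C$ depends on $m$.
\item[(iii)] If $\theta=0$, then $\delta_i\le s^{-(1+1/\nu)^i/3}$ for all $i$.
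\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Step 1: separating $\beta_j$.} For $j\in\A$, let $y_j^{(k)}\in\R^p$ have entries
\[
y^{(k)}_{jl}=(\Sigma^{(k)}\beta^{(k)})_l-\Sigma^{(k)}_{lj}\beta_j^{(k)} .
\]
It depends only on $\beta_{-j}=(\beta_l)_{l\ne j}$. For $S\not\ni j$, put $W=S\cup\{j\}$ and define $f_j(S)\in\R^K$ by
\[
f^{(k)}_j(S)=s^{-1/2}\big\{(\Sigma^{(k)}_{WW})^{-1}(y_j^{(k)})_W\big\}_j .
\]
The coefficient of $X_j^{(k)}$ in the population regression of $Y^{(k)}$ on $X_W^{(k)}$ is $\beta_j^{(k)}+\sqrt sf_j^{(k)}(S)$. The residual variance of $X_j^{(k)}$ given $X_S^{(k)}$ is at least $\Lambda^{-1}$, and $\var(Y^{(k)})\le\Lambda\|\beta\|^2+\sigma^2$. Hence
\begin{equation}\label{coef}
\max_k|\rho^{(k)}_{j|S}|\ge\frac{\|s^{-1/2}\beta_j+f_j(S)\|_\infty}{\{\Lambda(\Lambda\|\beta\|^2/s+\sigma^2)\}^{1/2}} .
\end{equation}

\emph{Step 2: the effect of one conditioning variable.} Let $|S|<m$, $q\notin W$, $V=W\cup\{q\}$ and $\Theta=(\Sigma^{(k)}_{VV})^{-1}$. Block inversion gives
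\[
\sqrt s\,\{f_j^{(k)}(S\cup\{q\})-f_j^{(k)}(S)\}=\frac{\Theta_{jq}}{\Theta_{qq}}\sum_{l\in V}\Theta_{ql}\,y^{(k)}_{jl}.
\]
We have $\Theta_{qq}\ge\Lambda^{-1}$. By Lemma \ref{lem:env} and the Cauchy--Schwarz inequality, $f_j$ satisfies the hypothesis of Lemma \ref{lem:cover} with
\[
a_{jq}=\Lambda(m+1)^{3/2}(H_{jq}F_{jq}/s)^{1/2},\qquad F_{jq}=\sum_lH_{ql}\sum_k(y^{(k)}_{jl})^2 .
\]
These numbers depend only on $\beta_{-j}$. Put $Z=4\Lambda^4(m+1)^3D^2\|\beta\|^2/s$. We claim that
\begin{equation}\label{budget}
\Big(\sum_qa_{jq}\Big)^2\le Z\quad\text{for each }j\in\A,\qquad \sum_{j\in\A}\sum_qa_{jq}^2\le Z .
\end{equation}
The first inequality follows from Cauchy--Schwarz, since $\sum_qH_{jq}\le D$ and $\sum_qF_{jq}\le D\Lambda^2\|\beta\|^2$. For the second, note that the entries and column sums of $H^2$ are at most $D^2$, and that $\sum_l(\Sigma_{lj}^{(k)})^2\le\Lambda^2$. Therefore
\[
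\sum_{j,q}H_{jq}F_{jq}\le2\sum_{k,j,l}(H^2)_{jl}\big\{(\Sigma^{(k)}\beta^{(k)})_l^2+(\Sigma^{(k)}_{lj}\beta_j^{(k)})^2\big\}\le4D^2\Lambda^2\|\beta\|^2 .
\]

\emph{Step 3: the small ball estimate.} By (A2), $E(Z)\le\bar Z:=4\Lambda^4(m+1)^3D^2K(B^2+\tau^2)$. Let $M=1+2\bar Z/\varepsilon$, so that $P(Z>M)\le\varepsilon/2$. Define
\[
w_j=\max\Big(\frac1s,\ \frac1M\sum_qa_{jq}^2\Big),\qquad \Omega_j=\Big\{\sum_qa_{jq}\le\sqrt M\Big\}.
\]
Both are determined by $\beta_{-j}$. By (\ref{budget}), $\{Z\le M\}\subseteq\Omega_j$ and $\sum_{j\in\A}E(w_j)\le2$.

Condition on a value of $\beta_{-j}$ in $\Omega_j$. Then $w_j=s^{-\theta}$ for some $\theta\in[0,1]$, and
\[
N(r)=|\{q;\ a_{jq}>r\}|\le\min\Big(\frac{\sqrt M}r,\frac{Mw_j}{r^2}\Big)\le\frac M{\max(r,s^\theta r^2)} .
\]
Let $c_0=\min[1,(\tau/4)\{\varepsilon/(4m+4)\}^{1/K}]$ and
\[
r_0=c_0w_j^{1/K}s^{-1/2}=c_0s^{-g_0(\theta)/2},\qquad r_{i+1}=M^{-1/K}\psi_{K,\theta}(r_i).
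\]
This sequence is decreasing because $r_0\le s^{-1/2}$. It satisfies $r_{i+1}^KN(r_i)\le r_i^K$, so the volume in Lemma \ref{lem:cover} is at most $(m+1)(4r_0)^K$. The conditional density of $-s^{-1/2}\beta_j$ is at most $(\sqrt s/\tau)^K$. Consequently,
\[
P\Big\{\min_{|S|\le m}\|s^{-1/2}\beta_j+f_j(S)\|_\infty\le r_m\ \Big|\ \beta_{-j}\Big\}\le(m+1)(4c_0/\tau)^Kw_j\le\varepsilon w_j/4 .
\]
Integrate over $\Omega_j$ and sum over $j$. With probability at least $1-\varepsilon$, we have $Z\le M$ and none of these events occurs. Then (\ref{coef}) shows that $\mu_m$ is at least $\{\Lambda(M+\sigma^2)\}^{-1/2}$ times the smallest of the radii $r_m$ over $j\in\A$.

\emph{Step 4: solving the recursion.} Induction with (\ref{psi}) gives $r_m\ge cs^{-g_m(\theta)/2}$, where $c$ depends only on $c_0$, $M$, $K$ and $m$. This proves the first bound in (\ref{margin}). Also $r_{i+1}/M\ge(r_i/M)^{1+1/K}$, so
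\[
r_m\ge(c_0s^{-3/2}/M)^{(1+1/K)^m}.
\]
Both $M$ and $1/c_0$ are at most $\{(m+2)^{m+2}/\varepsilon\}^C$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We first draw the $U^{(k)}_{qj}$ independently from the uniform distribution on $[-1,1]$, independently of $\beta$. They are fixed at the end. All $o(1)$ terms are uniform in $i$, $q$, $k$ and $S$.

\emph{Step 1: the design.} An $N\times h$ matrix $U$ with such entries satisfies $E\|U\|^2\le C(N+h)$ \citep[Theorem 4.4.5]{vershynin2018}. Block $i$ of $G^{(k)}$ has norm at most $v_i\sqrt{N_i}+u_i\|U\|$. By Lemma \ref{lem:param}(i), its expected squared norm is at most $C\omega_i^{-2}$. Summing over the blocks gives $E\|G^{(k)}\|^2\le C\omega^{-2}$. Thus, with probability tending to one,
\begin{equation}\label{norm}
\max_k\|\Sigma^{(k)}-I\|^2=\max_k\|G^{(k)}\|^2\le1/\omega .
\end{equation}

\emph{Step 2: the coefficients.} Since $h=o(s)$, the law of large numbers and Markov's inequality show that, with probability tending to one, for all $k$,
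\begin{equation}\label{good}
\tau^2s\le\|\beta^{(k)}\|^2\le Cs,\qquad \|\beta_J^{(k)}\|=o(\sqrt s),\qquad \sum_{l\in\A\setminus J}\beta_l^{(k)}=\{b+o(1)\}s,
\end{equation}
and $\sum_{l\in\A}|\beta_l^{(k)}-b|\le\tau s$. These bounds imply
\begin{equation}\label{mass}
\sum_{l\in\A\setminus(J\cup S)}\beta_l^{(k)}\ge cs\qquad\text{for all }|S|\le m .
\end{equation}
Indeed, in case (I), deleting $m$ terms changes the sum by at most $\sqrt m\|\beta^{(k)}\|=o(s)$. In case (II), $h=1$ and the sum is at least $b(\eta s-1)-\tau s\ge\tau s-b$.

With probability tending to one, there is also some $j^*\in J$ with
\[
\max_{k\le\nu}|\beta^{(k)}_{j^*}|\le\omega h^{-1/\nu}=\sqrt s\,\delta_0 .
\]
If $h<\sqrt\omega$, this holds because the bound exceeds $\sqrt\omega$. Otherwise, the members of $J$ satisfy it independently, and the expected number that do is at least $c\min(\omega^\nu,h)\to\infty$. Fix $\beta$ with all these properties, and take the first such $j^*$.

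\emph{Step 3: choosing $S^*$.} Let $z_q^{(k)}=\sum_{j\in\A}G_{qj}^{(k)}\beta_j^{(k)}$, and define $x_i\in\R^\nu$ by
\[
x_i^{(k)}=s^{-1/2}\Big(\beta^{(k)}_{j^*}-\sum_{l<i}G^{(k)}_{q_lj^*}z^{(k)}_{q_l}\Big).
\]
We have $\|x_0\|_\infty\le\delta_0$. Suppose that $q_0,\ldots,q_{i-1}$ have been chosen from the earlier blocks and $\|x_i\|_\infty\le\delta_i$. Condition on those blocks. Call $q$ in block $i$ \emph{suitable} if
\begin{align}
\Big|\sum_{j\in J\setminus\{j^*\}}U^{(k)}_{qj}\beta_j^{(k)}\Big|&\le2\|\beta_J^{(k)}\|&&\text{for all }k\le K,\label{suit1}\\
\big|x_i^{(k)}-s^{-1/2}G^{(k)}_{qj^*}z_q^{(k)}\big|&\le\delta_{i+1}&&\text{for all }k\le\nu.\label{suit2}
\end{align}
For each $k$, the inequality in (\ref{suit1}) has probability at least $1/2$ by Chebyshev's inequality. Fix entries satisfying it, and regard $s^{-1/2}G^{(k)}_{qj^*}z_q^{(k)}$ as a function $\phi(u)$ of the remaining entry $u=U^{(k)}_{qj^*}$. By (\ref{good}) and $u_i\le v_i$,
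\[
\phi(u)=s^{-1/2}u_iu\,(z'+u_iu\beta_{j^*}^{(k)}),\qquad z'=\{b+o(1)\}v_i\sqrt s,\qquad u_i\beta_{j^*}^{(k)}=o(v_i\sqrt s),
\]
where $z'$ does not depend on $u$. Hence $\phi(0)=0$ and
\[
\phi'(u)=\{b+o(1)\}u_iv_i=\{b+o(1)\}\omega_i\delta_i\qquad\text{on }[-1,1].
\]
The range of $\phi$ therefore contains $[-2\delta_i,2\delta_i]$, and with it the whole interval allowed by (\ref{suit2}). This interval is hit with probability at least $\delta_{i+1}/(2b\omega_i\delta_i)=\omega_iN_i^{-1/\nu}/(2b)$.

By independence across studies, each $q$ is suitable with probability at least $2^{-K}(\omega_i/2b)^\nu/N_i$. The $N_i$ rows are independent, so none is suitable with probability at most $\exp(-c\omega_i)$. Let $q_i$ be the first suitable variable; then $\|x_{i+1}\|_\infty\le\delta_{i+1}$. Since $\sum_i\exp(-c\omega_i)\to0$, all $d$ choices succeed with probability tending to one.

\emph{Step 4: the partial correlations.} We work on the above events and omit the index $k$. The inactive variables are uncorrelated with unit variance, and $\cov(X_q,Y)=z_q$. For $k\le\nu$, it follows that $\cov(X_{j^*},Y\mid X_{S^*})=\sqrt s\,x_d^{(k)}$. By (\ref{norm}) and (\ref{good}), the two partial variances are at least $1-1/\omega$ and $(1-1/\omega)\tau^2s$. This proves (\ref{hide}).

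Next, let $q=q_i$ and $S\not\ni q$ with $|S|\le m$. Put $T=S\cap\A$ and $\Delta=G_{S\setminus\A,\A}^TG_{S\setminus\A,\A}$, so that $\|\Delta\|\le1/\omega$. Conditioning first on $X_{S\setminus\A}$, which is uncorrelated with $X_q$, and then on $X_T$, we obtain
\begin{align*}
\cov(X_q,Y\mid X_S)&=z_q-G_{qT}(I-\Delta_{TT})^{-1}\{(I-\Delta)\beta_\A\}_T\\
&=\sum_{j\in\A\setminus S}G_{qj}\beta_j+O(\omega^{-1}\|G_{qT}\|\sqrt s).
\end{align*}
In both cases (I) and (II), $|J\cap S|\le\min(m,h)$ is bounded. Thus $\|G_{qT}\|\le Cv_i$, and the error term is $o(v_i\sqrt s)$. By (\ref{suit1}), the terms with $j\in J\setminus S$ have a sum of absolute value at most $v_i(3+|J\cap S|^{1/2})\|\beta_J\|=o(v_i\sqrt s)$. By (\ref{mass}), the other terms sum to at least $cv_i\sqrt s$. Since $\var(X_q)=1$ and $\var(Y)\le Cs$, Lemma \ref{lem:param}(i) gives
\[
|\rho_{q|S}|\ge cv_i\ge c\omega_i^2\sqrt{\delta_i}\ge\sqrt{\delta_i}
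\]
for large $s$. This is (\ref{survive}).

Finally, the events of Steps 1--3 hold jointly with probability tending to one. By Fubini's theorem, we can fix values of the $U^{(k)}_{qj}$ that satisfy (\ref{norm}) and for which this probability, now taken over $\beta$ alone, still tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Apply Proposition \ref{prop} with $\nu=K$ and $d=m$. It gives $P(\mu_m\le2\delta_m/\tau)\to1$. For (i), use Lemma \ref{lem:param}(ii) and let $\omega$ grow so slowly that $2\omega^C/\tau\le L_s$. For (ii), take $\theta=0$ and use Lemma \ref{lem:param}(iii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{th3} and \ref{th4}]
\emph{Positive statements.} In Theorem \ref{th3}(i), the first bound in (\ref{margin}) gives $\sqrt n\mu_m/t\to\infty$ in probability, while $\sqrt\ell=O(t)$. By Lemma \ref{lem:stat}, with probability tending to one,
\begin{equation}\label{keep}
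\max_k|\hat T^{(k)}_{j|S}|>\sqrt K\,t\qquad\text{for all }j\in\A\text{ and }S\not\ni j\text{ with }|S|\le m .
\end{equation}
The pooled rule then removes no active variable through order $m$.

In Theorem \ref{th4}(i), take $m=s$ and $\varepsilon=1/\log n$. Since $(1+1/K)^s\le(\log n)^{1-\eta}$, the second bound in (\ref{margin}) gives
\[
\log(1/\mu_s)\le C(\log n)^{1-\eta}(\log\log n)^2=o(\log n)
\]
with probability tending to one. As $t+\sqrt\ell=O(n^{1/4})$, (\ref{keep}) holds with $m=s$. For $j\notin\A$ we have $\rho^{(k)}_{j|\A}=0$. If $C_0$ is large, (\ref{tail}) and a union bound show that all these statistics satisfy $|\hat T^{(k)}_{j|\A}|\le t$, with probability tending to one. On these events, if the algorithm stops before order $s$, its output contains $\A$ and has at most $s$ elements. Otherwise, at order $s$ the set $S=\A$ removes every inactive variable and the algorithm stops. In either case $\Ah=\A$.

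For the one-step rule, apply Theorem \ref{th1} with $K=1$ to each study separately. Under the conditions of part (iii) of either theorem, this gives (\ref{keep}) with the minimum over $k$ in place of the maximum. The rest of the argument is unchanged.

\emph{Negative statements.} Take $\nu=K$ for parts (ii) and $\nu=1$ for parts (iii). We first check that Proposition \ref{prop} applies with
\begin{equation}\label{small}
m=O(\log\log n),\qquad m<s,\qquad \delta_m=o(t/\sqrt n).
\end{equation}
In Theorem \ref{th3} we are in case (I), and (\ref{small}) follows from Lemma \ref{lem:param}(ii) if $\omega$ grows slowly enough. In Theorem \ref{th4}, take $\theta=0$ and $m=\lceil s_\nu^*\rceil$. For large $n$, $m\le s/(1+\eta)+1\le(1-\eta/4)s$, so case (II) holds with $\eta/4$ in place of $\eta$. Lemma \ref{lem:param}(iii) gives $\delta_m\le s^{-(\log n)/3}\le1/n$.

Put $\lambda=\tau t/(8\sqrt n)$, and let $d\le m$ be the first index with $\delta_d\le\lambda$. Then
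\[
\sum_{i<d}N_i\le\lambda^{-1}\sum_i\omega_i^{-6}=o(\sqrt n),
\]
which is less than $p-s\ge n/2$. We can therefore use the design of depth $d$ from Proposition \ref{prop}.

If $d\ge1$, then $\lambda<\delta_0\to0$, and (\ref{survive}) gives $\sqrt n|\rho^{(k)}_{q_i|S}|\ge\sqrt{n\lambda}$. We have
\[
\sqrt{n\lambda}/t=\tau/(8\sqrt\lambda)\to\infty,\qquad \sqrt{n\lambda}=n^{1/4}(\tau t/8)^{1/2}\gg\sqrt\ell .
\]
By Lemma \ref{lem:stat} and the second inclusion in (\ref{rule}), no member of $S^*$ is removed through order $m$, with probability tending to one.

The pair $(j^*,S^*)$ depends only on $\beta$, so (\ref{tail}) gives $\xi^{(k)}_{j^*|S^*}=O_P(1)$. By (\ref{hide}) and Lemma \ref{lem:stat},
\[
\max_{k\le\nu}|\hat T^{(k)}_{j^*|S^*}|\le4\sqrt n\lambda/\tau+O_P(1)=t/2+O_P(1).
\]
Hence $P(\hat T_{j^*|S^*}\in\mathcal R)\to1$. This holds for every rule with threshold $t$ when $\nu=K$, and for the one-step rule when $\nu=1$.

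On these events, if the algorithm reaches order $d$, then $S^*$ is available and $j^*\notin\Ah_d$. If it stops earlier, its output has at most $d<s$ elements. In both cases $\A\not\subseteq\Ah_m$, and therefore $\A\not\subseteq\Ah$.
\end{proof}

\section*{\centerline{Appendix}}

\subsection*{S1. Proof of Lemma \ref{lem:env}}

\begin{proof}
We use the path expansion of an inverse matrix \citep{jones2005}. For a positive definite matrix $Q$ indexed by $V$,
\[
(Q^{-1})_{il}=\sum_\pi(-1)^rQ_{i_0i_1}\cdots Q_{i_{r-1}i_r}\frac{\det Q_{V\setminus\pi,V\setminus\pi}}{\det Q},
\]
where $\pi=(i_0,\ldots,i_r)$ runs over the sequences of distinct elements of $V$ with $i_0=i$ and $i_r=l$. Take $Q=\Sigma^{(k)}_{VV}$. By Jacobi's identity, the ratio of determinants equals $\det\{(Q^{-1})_{\pi\pi}\}\le\Lambda^{m+1}$. There are at most $(m+1)!$ paths. Let $R_k$ be the matrix of squared entries of $\Sigma^{(k)}$. The Cauchy--Schwarz inequality gives $(Q^{-1})_{il}^2\le H_{il}$ for
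\[
H=(m+1)!\,\Lambda^{2m+2}\sum_{k=1}^K\sum_{r=0}^mR_k^r .
\]
The row sums of $R_k$ are the diagonal entries of $(\Sigma^{(k)})^2$, which are at most $\Lambda^2$. Those of $R_k^r$ are thus at most $\Lambda^{2r}$, and those of $H$ are at most $D$.
\end{proof}

\subsection*{S2. Proof of Lemma \ref{lem:cover}}

\begin{proof}
List the elements of $S$ as $q_1,q_2,\ldots$ in decreasing order of $a_q$. Let $i\in\{0,\ldots,|S|\}$ be the largest integer such that $a_{q_l}>r_{l-1}$ for all $1\le l\le i$. Every remaining element has $a_q\le r_i$, so $\|f(S)-f(\{q_1,\ldots,q_i\})\|_\infty\le r_i$. A point within $r_m$ of $f(S)$ therefore lies in the cube of side $4r_i$ centered at $f(\{q_1,\ldots,q_i\})$. For each $i$, there are at most $\prod_{l=0}^{i-1}N(r_l)$ such centers.
\end{proof}

\subsection*{S3. Proof of Lemma \ref{lem:stat}}

\begin{proof}
Condition on $\beta$, fix $(k,j,S)$, and write $\rho=\rho^{(k)}_{j|S}$. Let $x,y\in\R^n$ contain the standardized population residuals of $X_j^{(k)}$ and $Y^{(k)}$ given $X_S^{(k)}$. The pairs $(x_i,y_i)$ are i.i.d.\ standard bivariate normal with correlation $\rho$. They are independent of the projection $\Pi$ onto the span of the intercept and the observed columns $X_S^{(k)}$, which has rank at most $m+1$. By scale invariance, $\hat T^{(k)}_{j|S}$ can be computed from $\hat x=x-\Pi x$ and $\hat y=y-\Pi y$. Put $\xi=n^{-1/2}\sum_i(x_iy_i-\rho)$. Bernstein's inequality for sub-exponential variables gives (\ref{tail}).

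By (A3), $\log n\le\ell$ and $\ell^3=o(n)$. Gaussian and chi-square tail bounds show that, with probability $1-O(e^{-3\ell})$,
\[
\max(\|x\|_\infty,\|y\|_\infty,\|\Pi x\|,\|\Pi y\|,|\xi|)\le C\sqrt\ell .
\]
Truncating $x_i^2y_i^2$ at $C^4\ell^2$ has no effect on this event and changes its mean, $1+2\rho^2$, by $o(1)$. Bernstein's inequality for bounded variables then gives, with probability $1-O(e^{-3\ell})$,
\[
\Big|\frac1n\sum_ix_i^2y_i^2-(1+2\rho^2)\Big|\le C\big(\sqrt{\ell/n}+\ell^3/n\big)+o(1)=o(1).
\]
There are at most $K(m+1)p^{m+1}=O(e^{2\ell})$ triples, so all these bounds hold simultaneously with probability tending to one.

On this event, $\hat x^T\hat y=x^Ty-(\Pi x)^T\Pi y=n\rho+\sqrt n\xi+O(\ell)$. The vector $(\hat x_i\hat y_i-x_iy_i)_i$ has norm at most
\[
\|x\|_\infty\|\Pi y\|+\|y\|_\infty\|\Pi x\|+\|\Pi x\|\,\|\Pi y\|=O(\ell).
\]
The standard deviations of the two sets of products thus differ by $O(\ell/\sqrt n)$. It follows that, uniformly over the triples,
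\[
\hat T^{(k)}_{j|S}=\frac{\sqrt n\rho+\xi+o(1)}{\sqrt{1+\rho^2}+o(1)},
\]
which implies the stated inequalities.
\end{proof}

\subsection*{S4. Proof of Lemma \ref{lem:param}}

\begin{proof}
For large $s$ we have $s^\theta/\omega\le h\le s^\theta$. Let $Q_i=\min(\delta_i^{-1},h^{-1}\delta_i^{-2})$ and $a=2^{6+2\nu}$. We show by induction that
\[
Q_i\ge2\omega_i^6(a\omega_i^2)^\nu .
\]
This holds for $i=0$ because $Q_0\ge s^{1/(2\nu)}/\omega^2$ and $\omega\le\log s$. If it holds for $i$, then $N_i\ge(a\omega_i^2)^\nu$, so $\delta_{i+1}\le\delta_i/a$ and $Q_{i+1}\ge aQ_i$. The right side also grows by the factor $a$, which completes the induction. This proves the first two claims in (i). The others follow by substituting $N_i\le\omega_i^{-6}\delta_i^{-1}$ and $N_i\le\omega_i^{-6}h^{-1}\delta_i^{-2}$ into (\ref{param}).

The induction also gives $N_i\ge\omega_i^{-7}Q_i$, and hence
\[
\delta_{i+1}\le\omega_i^9\,\psi_{\nu,\theta}(\delta_i),\qquad \delta_0\le\omega^2s^{-1/2-\theta/\nu}.
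\]
Part (ii) follows from (\ref{psi}) when $\theta$ attains the maximum defining $\Gamma_{\nu,m}$.

If $\theta=0$, then $\psi_{\nu,0}(\delta_i)=\delta_i^{1+1/\nu}$. Put $\zeta_i=\omega_i^{10\nu}\delta_i$. For large $s$,
\[
\zeta_{i+1}\le2^{10\nu}\omega_i^{-1}\zeta_i^{1+1/\nu}\le\zeta_i^{1+1/\nu},\qquad \zeta_0=\omega^{10\nu+1}s^{-1/2}\le s^{-1/3}.
\]
Since $\delta_i\le\zeta_i$, this proves (iii).
\end{proof}

\end{document}
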